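# Forgetful Event Detection: The Price of Memoryless Policies and the Order of Greedy Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy for an event-detecting multi-agent MDP (eMMDP) sees where the targets are, but does not remember which of them it has detected. We ask what this costs, and what the locally greedy algorithm LGM guarantees against policies that remember. We show that forgetting costs a factor of exactly 2 in the worst case, and that memory sublinear in the number of targets does not help. The guarantee of LGM depends on the order in which it visits the time steps. Exactly two of the $T!$ orders achieve the factor 2: the backward order, and the backward order with its last two steps exchanged. Every order achieves $\alpha\approx 3.146$, where $\alpha-\ln\alpha=2$. This constant is tight for the forward order, and asymptotically tight for almost all orders. It comes from a sharp online bound that certifies any memoryless policy against the history-dependent optimum.

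## 1 Introduction

Many sensing tasks pay for a target only the first time it is detected. Kumar and Zilberstein [2009] formalized such tasks as eMMDPs. They represent a policy as a table indexed by state and time, and their algorithm LGM fills the table greedily. The analysis of Fisher *et al.* [1978] gives a factor of 2 against the best table, in whatever order the entries are filled.

The best table, however, need not be the best policy. The state of an eMMDP lists only the targets' locations. Two storms may reach the same place by different routes, one scanned on the way and the other not, and a table cannot tell these situations apart. Recording the detections multiplies the state space by $2^k$ for $k$ targets. It is natural to ask how much is lost by omitting them.

General results on submodular MDPs [Prajapat *et al.*, 2024], in which actions also affect the dynamics, do not answer this question. Rohwedder and Zenklusen [2026] obtain an $O(\log T)$-approximation in quasi-polynomial time, with decisions that consult $O(\log T)$ earlier points of the trajectory. The guarantee of Zolfimoselo *et al.* [2026] for policies with a short window depends on a curvature parameter, and is vacuous when one old detection can make a new one worthless.

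For uncontrolled dynamics, factor-2 guarantees are known for policies that use memory. The classical online greedy rule remembers what it has collected. The non-adaptive greedy rule of Udwani [2024] ignores random outcomes, but remembers earlier arrivals and actions. Closest to our setting, Jiang [2023] computes bid prices by backward induction for revenue management with Markovian arrivals. When each request uses one resource, this gives a factor of 2 against the optimal policy. The backward order of LGM leads to a recursion of the same form, while Jiang's policy also tracks the remaining capacities.

We determine the loss due to forgetting (Theorems 1 and 2), the orders of time steps in which greedy planning adds nothing to this loss in the worst case (Theorems 2 and 4), and the worst loss over all orders (Theorems 3 and 5). The proofs use two ideas from outside planning: the *wringing* technique of information theory [Dueck, 1981; Ahlswede, 1982], and conditioning a Markov chain first on its future and then on its past [Rota, 1962]. The constant $1/\alpha\approx0.3178$ has also appeared in a different problem, streaming submodular maximization [Feldman *et al.*, 2022].

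## 2 Memory in eMMDPs

An eMMDP has $n$ sensors, $k$ targets and horizon $T$.

- The state $X^t\in S=\times_i S_i$ lists the target locations at step $t$ and is observed. The targets move as independent Markov chains that the sensors do not affect.
- Each sensor points at one location in its range, or idles. A target is *scanned* if at least $d$ sensors point at its location. Let $\Theta(s)$ be the family of target sets scanned by the joint actions in state $s$.
- A scan of target $i$ at step $t$ succeeds if $B_i^t=1$. The $B_i^t$ are independent Bernoulli($p$) variables, independent of the states.
- If the first successful scan of $i$ occurs at step $t$, the team earns $R_i^t$, where $R_i^1\ge\dots\ge R_i^T\ge0$.

Our constructions use time-dependent transitions, which become stationary when each location is replaced by one copy per step. They all have $d=p=1$ and rewards that are constant in time.

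### 2.1 Policies and their values

A *memoryless* policy assigns a member of $\Theta(s)$ to every state-time pair $s^t$. A general policy may also use earlier states and the outcomes of its earlier scans. The value of a policy is its expected reward, and OPT is the largest value of a general policy. Adding the set of detected targets to the state gives a finite MDP, so a deterministic policy with $k$ bits of memory attains OPT.

Kumar and Zilberstein [2009] score target $i$ by $\sum_t R_i^t\,p_i^t\prod_{u<t}(1-p_i^u)$, where $p_i^t$ is the probability of a successful scan at step $t$. This equals the expected reward when the states at different steps are independent, but it can otherwise mislead the planner.

For example, take one sensor and $\lceil4T\ln T\rceil$ motionless targets of reward 1, each in range with probability $1/(4T)$. Add $T$ targets of reward $1/2$, the $t$-th in range only at step $t$, and let no two targets share a location. The product formula always gives a motionless target a marginal gain of at least $3/4$ per unit of state probability. Greedy planning therefore scans one whenever it can, which is with probability at least $1-1/T$. It earns at most $\ln T+1$, although $T/2$ is available. For this reason, **we run LGM on the expected reward itself.**

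### 2.2 Limits of small memory

A *$b$-bit controller* chooses its action from the time, the current state and a $b$-bit register. Before each step, the register may be overwritten by any function of the history.

**Theorem 1.** *For every $\varepsilon>0$ there are $c>0$, a horizon $T$, and eMMDPs of horizon $T$ with arbitrarily large $k$, such that the following holds. If $\Pi$ is any set of at most $2^{ck}$ memoryless policies, and $M\in\Pi$ is chosen as any function of the entire trajectory, then the expected reward of $M$ is at most $(1/2+\varepsilon)\mathrm{OPT}$. The same bound holds for every controller with at most $ck/T$ bits, even a randomized one.*

*Proof.* Once the random bits and the $T$ register contents of a controller are fixed, it is a memoryless policy. So the last claim follows from the first.

**The instance.** Let $1/\eta$ be a large integer, and set
$$\delta=\eta^3,\qquad T=\eta^{-4},\qquad N=1/\delta+T,\qquad k=nN.$$
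All rewards are 1. For convenience, the chain runs through step $T+1$. A target is born at step 1 with probability $1/(\delta N)$, and at each of steps $2,\dots,T+1$ with probability $1/N$. A living target dies between steps with probability $\delta$.

At each step, independently, a living target is *visible* with probability $\eta$. It then occupies a location of its own in the range of a single, uniformly random sensor. All other targets are out of range, at locations that record only whether they are unborn, alive or dead.

Let $L^t$ list these life stages. Given $L^t$, the past $X^{<t}$ and the future $X^{\ge t}$ are independent. At every step a target is alive with probability $1/(\delta N)$. Given that it is alive at step $t+1$, it was alive at step $t$ with probability $1-\delta$.

**The optimum.** Let each of the first $\lfloor(1-\eta)n\rfloor$ sensors scan an undetected visible target whenever it has one. Let $W^t$ count the living undetected targets at the start of step $t$. By Chebyshev's inequality, with probability tending to 1 as $n\to\infty$, we have $W^1\ge\eta n/(2\delta)$ and, for all $t$,
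$$W^{t+1}\ge(1-\delta)W^t-(1-\eta)n+n-\eta n/2.$$
These inequalities keep $W^t\ge \eta n/(2\delta)=n/(2\eta^2)$. When $W^t$ is this large, a sensor has nothing to scan with conditional probability $(1-\eta/n)^{W^t}\le e^{-1/(2\eta)}\le2\eta$. Hence, for large $n$,
$$\mathrm{OPT}\ge(1-4\eta)nT.\tag{1}$$

**Removing the dependence created by $M$.** Let $Y_i^t$ indicate that $M$ scans $i$ at step $t$, and let $U_i^t$ indicate that it has not done so before step $t$. For a set $J$ of targets, define
$$Q_J=\big(M,(Y_i^t)_{i\in J,\,t\le T}\big),\qquad \Phi^t(J)=I(X^{<t};X^{\ge t}\mid L^t,Q_J),$$
where $I$ is mutual information in nats. Then $\Phi^t(\emptyset)\le H(M)\le ck$. Given $M$, the variables $Y_i^{<t}$ are functions of $X^{<t}$, and the variables $Y_i^{\ge t}$ are functions of $X^{\ge t}$. The chain rule gives
$$\begin{aligned}\Phi^t(J)&=I(Y_i^{<t};X^{\ge t}\mid L^t,Q_J)+I(X^{<t};X^{\ge t}\mid L^t,Q_J,Y_i^{<t})\\&\ge I(U_i^t;X^{\ge t}\mid L^t,Q_J)+\Phi^t(J\cup\{i\}).\end{aligned}$$
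Starting from $J=\emptyset$, add a target $i$ whenever the first term of the last line exceeds $\sqrt c$ for some $t\le T$. Each addition lowers $\sum_{t\le T}\Phi^t$ by more than $\sqrt c$, so at most $T\sqrt c\,k$ targets are added. The final $Q=Q_J$ satisfies
$$H(Q)\le(c+T^2\sqrt c)k,\qquad I(U_i^t;X^{\ge t}\mid L^t,Q)\le\sqrt c\quad\text{for all }i\text{ and }t\le T.\tag{2}$$

We now omit the index $i$, and write $\bar{\mathbb E}$ for the expectation averaged over the $k$ targets. The symbol $\omega$ denotes any error that tends to 0 as $c\to0$ with $\eta$ fixed, uniformly in $n$, $\Pi$ and $M$. We write $\xi\approx\xi'$ if $\bar{\mathbb E}|\xi-\xi'|\le\omega$.

Fix $t\le T$. Let $A^t$ and $V^t$ indicate that the target is alive and visible, respectively. Put $K=A^tA^{t+1}$ and $u^t=\mathbb E[U^t\mid L^t,Q]$. Then:

- (a) $\mathbb E[U^t\mid X^{\ge t},Q]\approx u^t$;
- (b) $\mathbb E[V^t\mid L^t,L^{t+1},Q]\approx\eta A^t$;
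- (c) $\mathbb E[K\mid X^{\le t},Q]\approx(1-\delta)A^t$;
- (d) $\kappa:=\mathbb E[K\mid L^{t+1},Q]\approx(1-\delta)A^{t+1}$.

Relation (a) follows from (2) and Pinsker's inequality. The other three are identities when $Q$ is omitted. In each of them, the $k$ indicators $\xi_i$ are independent given the remaining conditioning variable $Z$. Thus $\sum_iI(\xi_i;Q\mid Z)\le H(Q)$, and (2) and Pinsker's inequality apply again.

**A potential function.** Define $\psi:[0,1]\to[0,1]$ by $\psi(0)=0$ and $\psi'(u)=\max\{0,1-1/(4u)\}$. It is convex, and its derivative is 4-Lipschitz and lies in $[0,1]$. Also, $(1-u)\psi'(u)\le1/4$ and $u\psi'(u)\ge u-1/4$.

For $u,y\in[0,1]$, put $v=u(1-y)$ and $\Delta=\delta(1-v)-uy$. Then $u+\Delta=\delta+(1-\delta)v$ and $\Delta^2\le\delta^2+y^2$. From $\psi(u+\Delta)\le\psi(u)+\psi'(u)\Delta+2\Delta^2$ we obtain
$$uy+\psi\big(\delta+(1-\delta)v\big)-\psi(u)\le(\tfrac14+\delta)y+2y^2+\tfrac\delta4+2\delta^2.\tag{3}$$

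We apply (3) with $u=u^t$ and $y=\mathbb E[Y^t\mid L^t,L^{t+1},Q]$, multiply by $K$, and average. Let $\Psi^t=\bar{\mathbb E}[A^t\psi(u^t)]$. By (a) and (c), the first and third terms become
$$\bar{\mathbb E}[Kuy]=\bar{\mathbb E}[KuY^t]=\bar{\mathbb E}[KU^tY^t]\pm\omega=(1-\delta)\bar{\mathbb E}[U^tY^t]\pm\omega,$$
$$\bar{\mathbb E}[K\psi(u)]=(1-\delta)\Psi^t\pm\omega.$$

For the second term, note that a newborn target has never been scanned, so
$$A^{t+1}(1-U^{t+1})=K\big(1-U^t(1-Y^t)\big).$$
Condition this identity successively on $(X^{\ge t},Q)$, on $(L^t,L^{t+1},Q)$ and on $(L^{t+1},Q)$. By (a),
$$A^{t+1}(1-u^{t+1})\approx\kappa(1-\bar v),\qquad\text{where }\bar v=\mathbb E[Kv\mid L^{t+1},Q]/\kappa,$$
with $\bar v=0$ if $\kappa=0$. By (d), it follows that $A^{t+1}u^{t+1}\approx A^{t+1}(\delta+(1-\delta)\bar v)$. Using (d) again, and then Jensen's inequality,
$$(1-\delta)\Psi^{t+1}\le\bar{\mathbb E}\big[\kappa\,\psi(\delta+(1-\delta)\bar v)\big]+\omega\le\bar{\mathbb E}\big[K\psi(\delta+(1-\delta)v)\big]+\omega.$$

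On the right side of (3), we have $\bar{\mathbb E}K\le1/(\delta N)$ and $\bar{\mathbb E}y\le n/k=1/N$. Since $Y^t\le V^t$, relation (b) gives $\bar{\mathbb E}y^2\le\eta/N+\omega$. Therefore
$$\bar{\mathbb E}[U^tY^t]+\Psi^{t+1}-\Psi^t\le\frac{1/2+3\delta+2\eta}{(1-\delta)N}+\omega.$$

The expected reward of $M$ is $k\sum_t\bar{\mathbb E}[U^tY^t]$. Sum over $t$, using $\Psi^{T+1}\ge0$ and $k\Psi^1\le n/\delta=\eta nT$. The reward is at most $(1/2+O(\eta)+\omega)nT$. Compare this with (1), choosing first $\eta$ and then $c$ small enough. □

## 3 Greedy planning against policies with memory

We use the partition matroid of Kumar and Zilberstein [2009], whose parts are $E_{s^t}=\{(s^t,\tau):\tau\in\Theta(s)\}$. A set $F$ of elements scans, at $s^t$, every target listed by one of its members in $E_{s^t}$. Let $z(F)$ be the resulting expected reward, and let $\rho_e(F)=z(F\cup\{e\})-z(F)$.

LGM starts from the empty set and visits the parts in some order. From each part it adds an element of largest marginal gain. We denote its output by $G$. All our results hold however ties are broken. A *sweep* is an order that finishes one time step before it starts another, and we identify it with a permutation of the steps.

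### 3.1 Marginal gains and the optimal policy

A *goal* $j=(i,u)$ is to detect target $i$ by step $u$. Its weight is $w_j=R_i^u-R_i^{u+1}\ge0$, where $R_i^{T+1}=0$. The reward is the total weight of the goals met. Let $C_j(F)$ be the event that $F$ meets goal $j$. Then $z(F)=\sum_jw_j\Pr(C_j(F))$ is an average of coverage functions, so it is monotone and submodular. Define
$$\Lambda^t(F)=\sum_s\max_{e\in E_{s^t}}\rho_e(F),\qquad\Lambda(F)=\sum_t\Lambda^t(F).$$
Different states at one step are disjoint events, so their gains do not interact. Thus a sweep that reaches step $t$ holding the set $F$ gains exactly $\Lambda^t(F)$ there.

Fix a deterministic optimal policy. Let $D_j^t$ indicate that it first meets goal $j$ at step $t$. Then $D_j=\sum_tD_j^t\in\{0,1\}$ and $\mathrm{OPT}=\sum_jw_j\mathbb ED_j$. The pairs $\hat X^t=(X^t,B^t)$ form a Markov chain, and $D_j^t$ is a function of $\hat X^{\le t}$.

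**Lemma 1.** *For every $F$ and $t$,*
$$\Lambda^t(F)\ge\sum_jw_j\,\mathbb E\Big[D_j^t\big(1-\Pr(C_j(F)\mid\hat X^t)\big)\Big].$$

*Proof.* Write $h_j(\hat X^t)=\Pr(C_j(F)\mid\hat X^t)$. For $j=(i,u)$, let $\chi_j(\tau)=B_i^t$ if $i\in\tau$ and $t\le u$, and let $\chi_j(\tau)=0$ otherwise. Adding $(s^t,\tau)$ newly meets $j$ exactly when $X^t=s$, $\chi_j(\tau)=1$ and $C_j(F)$ fails. Hence
$$\rho_{(s^t,\tau)}(F)=\Pr(X^t=s)\sum_jw_j\,\mathbb E\big[\chi_j(\tau)(1-h_j(s,B^t))\big].$$
Let $O^t\in\Theta(X^t)$ be the choice of the optimal policy. Since $B^t$ is independent of $(X^t,O^t)$,
$$\sum_jw_j\,\mathbb E\big[\chi_j(O^t)(1-h_j(\hat X^t))\big]=\sum_{s,\tau}\Pr(O^t=\tau\mid X^t=s)\,\rho_{(s^t,\tau)}(F)\le\Lambda^t(F).$$
Finally, $D_j^t\le\chi_j(O^t)$. □

### 3.2 The backward sweep

**Theorem 2.** *The sweeps $(T,\dots,3,2,1)$ and $(T,\dots,3,1,2)$ both give $\mathrm{OPT}\le2z(G)$.*

*Proof.* Let $F^{>t}$ consist of the elements of $F$ at steps after $t$. The event $C_j(F^{>t})$ depends only on $\hat X^{>t}$, so its conditional probability given $\hat X^t$ is also its conditional probability given $\hat X^{\le t}$. It is moreover contained in $C_j(F)$. Lemma 1 therefore gives
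$$\Lambda^t(F^{>t})\ge\sum_jw_j\Pr\big(D_j^t=1\text{ and }C_j(F)\text{ fails}\big).$$
Summing over $t$,
$$\mathrm{OPT}\le z(F)+\sum_t\Lambda^t(F^{>t}).\tag{4}$$
For the first sweep, take $F=G$. The sum in (4) then adds up the gains of LGM, so it equals $z(G)$.

For the second sweep, take $F=G^{>2}$, and let $a_1$ and $a_2$ be the gains at steps 1 and 2. The terms with $t\ge3$ sum to $z(F)$, and $\Lambda^1(F)=a_1$. By monotonicity, adding the best step-2 elements to $F$ gives a value of at most $z(G)$. So $\Lambda^2(F)\le a_1+a_2$, and $\mathrm{OPT}\le2z(F)+2a_1+a_2\le2z(G)$. □

By Theorems 1 and 2, the worst-case ratio between OPT and the best memoryless value is exactly 2.

#### Complexity

The backward sweep is a dynamic program. Let $f_i^t(s)$ be the expected reward from target $i$ after step $t$, given that $X^t=s$ and that $i$ is then still undetected. The marginal gain of $(s^t,\tau)$ is $\Pr(X^t=s)\sum_{i\in\tau}p\,(R_i^t-f_i^t(s))$. Starting from $f_i^T=0$, we compute for $t=T,\dots,1$:
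$$\pi^t(s)\in\arg\max_{\tau\in\Theta(s)}\sum_{i\in\tau}\big(R_i^t-f_i^t(s)\big),$$
$$f_i^{t-1}(s)=\sum_{s'}P(s'\mid s)\Big[f_i^t(s')+p\,\mathbf 1\{i\in\pi^t(s')\}\big(R_i^t-f_i^t(s')\big)\Big].$$
The maximization is the constraint optimization problem of Kumar and Zilberstein [2009]. Its cost $\mathcal C$ is exponential only in the induced width. The sum over $s'$ can be taken one coordinate at a time. The total time is $O\big(T|S|(\mathcal C+k\sum_i|S_i|)\big)$, which is linear in the horizon and involves no enumeration of detection sets.

### 3.3 Online bounds

The online bound of Kumar and Zilberstein [2009] limits the best memoryless value to $z(G)+\Lambda(G)$. To bound OPT, one more term is needed.

**Theorem 3.** *Every memoryless policy $G$ satisfies*
$$\mathrm{OPT}\le z(G)+\Lambda(G)+z(G)\ln\frac{\mathrm{OPT}}{z(G)},\tag{5}$$
*where the last term is 0 if $z(G)=0$. Consequently, for every order of the parts, LGM gives $\mathrm{OPT}\le\alpha\,z(G)$, where $\alpha>1$ solves $\alpha-\ln\alpha=2$.*

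*Proof.* Write $C_j=C_j(G)$ and $z=z(G)$. Summing Lemma 1 over $t$ gives
$$\mathrm{OPT}-\Lambda(G)\le\sum_jw_j\sum_t\mathbb E\big[D_j^t\Pr(C_j\mid\hat X^t)\big].$$
Let $m_j^t=\Pr(C_j\mid\hat X^t,\dots,\hat X^T)$ and $m_j^*=\max_tm_j^t$. As $t$ decreases, $m_j^t$ is a nonnegative martingale. Doob's maximal inequality gives $\Pr(m_j^*>x)\le\Pr(C_j)/x$. By the Markov property,
$$\mathbb E[m_j^t\mid\hat X^{\le t}]=\mathbb E[m_j^t\mid\hat X^t]=\Pr(C_j\mid\hat X^t).$$
Since $D_j^t$ is a function of $\hat X^{\le t}$,
$$\sum_t\mathbb E\big[D_j^t\Pr(C_j\mid\hat X^t)\big]=\sum_t\mathbb E[D_j^tm_j^t]\le\mathbb E[D_jm_j^*]\le\int_0^1\min\Big\{\mathbb ED_j,\frac{\Pr(C_j)}x\Big\}\,dx.$$
Multiplying by $w_j$ and summing,
$$\mathrm{OPT}-\Lambda(G)\le\int_0^1\min\{\mathrm{OPT},z/x\}\,dx=z+z\ln(\mathrm{OPT}/z).$$

Now let $G$ be an output of LGM. By submodularity, its gain at $E_{s^t}$ was at least $\max_{e\in E_{s^t}}\rho_e(G)$. Hence $\Lambda(G)\le z$. If $z=0$, then (5) gives $\mathrm{OPT}=0$. Otherwise $r=\mathrm{OPT}/z\ge1$ satisfies $r-\ln r\le2$, so $r\le\alpha$. □

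To use (5), one solves $r-\ln r=1+\Lambda(G)/z(G)$ for $r\ge1$ and concludes that $\mathrm{OPT}\le r\,z(G)$. For example, $\Lambda(G)=0.05\,z(G)$ certifies 95% of the best memoryless value and 74% of OPT. The proofs of Theorems 2 and 3 use only the Markov property of the joint state, so they also cover correlated targets.

## 4 Worst-case instances

We now show that neither the list of sweeps in Theorem 2 nor the constant in Theorem 3 can be improved. Both constructions let detected and undetected targets reach identical states. A decoy then draws LGM away from a scan whose value it can judge only on average. Gains are quoted per unit of state probability.

### 4.1 All other sweeps

**Theorem 4.** *For every sweep other than the two in Theorem 2, there is an eMMDP with $\mathrm{OPT}>2.04\,z(G)$.*

*Proof.* Consider the first moment at which the sweep takes a step $t$ that is not the latest unprocessed step $v$. Some third step $u$ is also unprocessed, since otherwise the sweep is $(T,\dots,3,1,2)$. Thus $t,u<v$, and $t$ is processed before $u$ and $v$.

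Take $n$ sensors, and let $\gamma=0.001$. There are $2n$ ordinary targets of reward 1. Each is *early* with probability $3/4$ and *late* otherwise, and before step $v$ its location records its type. Targets are out of range except as follows.

- At steps $t$ and $u$, the early targets share one location in the range of sensor 1 only.
- At step $t$, a prize of reward $(3/2-\gamma)n$ occupies another location in the range of sensor 1 only.
- At step $v$, each sensor has three locations of its own. Two hold designated ordinary targets, whatever their types. The third holds a decoy of reward $1/4+\gamma$.

At step $t$, LGM prefers the early targets to the prize, except on states of total probability $o(1)$ as $n\to\infty$. The state at step $v$ is deterministic, so an ordinary target there has gain at most $1/4+o(1)$. Every sensor therefore takes its decoy, and $z(G)\le(7/4+\gamma+o(1))n$.

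A policy with memory can take the prize at step $t$ and the early targets at step $u$. At step $v$, each sensor takes a late target if it has one, which happens with probability $7/16$. Otherwise it takes its decoy. Hence
$$\mathrm{OPT}\ge\Big(3-\gamma+\frac7{16}+\frac9{64}\Big)n=\Big(\frac{229}{64}-\gamma\Big)n.$$
The ratio exceeds 2.04 for large $n$. □

### 4.2 The forward sweep

**Theorem 5.** *For every $\varepsilon>0$, there is a one-sensor eMMDP on which the sweep $(1,2,\dots,T)$ gives $\mathrm{OPT}\ge(\alpha-\varepsilon)z(G)>0$. The fraction of the $T!$ sweeps that have such an instance tends to 1 as $T\to\infty$.*

*Proof.* Fix $g\in(1/\alpha,1)$, and define
$$q(x)=\frac{(1-g)x}{g+(1-g)x},\qquad\varphi=(1-g)\int_0^1q(x)\,dx=1-g+g\ln g.$$
Since $1<1/g<\alpha$, we have $\varphi/g=1/g-\ln(1/g)-1<1$. Choose $\gamma>0$ with $\varphi+\gamma<g$. Fix an integer $J$, and let the integer $m$ tend to infinity.

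**The instance.** For $j=1,\dots,J$, generation $j$ has $m^j$ targets of reward $m^{-j}$. Time is divided into $J$ epochs. Epoch $j$ consists of a *gathering* step followed by $\ell_j=\lceil(1-g)m^j\rceil$ *regular* steps.

A target of generation $j$ is early with probability $g$ and late otherwise. Before epoch $j$, its location records its type. The early targets share one location at the gathering step, and then spend the rest of the epoch at their own *posts*. A late target reaches its post at a uniformly random regular step and stays until the epoch ends. A target's post is the same for both types.

For $j<J$, regular step $u$ of epoch $j$ is assigned a group of $\lceil m(q(u/\ell_j)+\gamma)/g\rceil$ targets of generation $j+1$. At that step, the early members of the group share a *decoy* location. The group sizes sum to at most $m^{j+1}((\varphi+\gamma)/g+o(1))$, so the groups can be chosen disjoint. The gathering locations, posts and decoy locations are in range. At all other times, targets are out of range.

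**The value of LGM.** At the gathering step of epoch $j$, only one location in range can be occupied. LGM scans it unless the gain is zero. In either case, all early targets of generation $j$ are almost surely detected by the end of that step.

Consider regular step $u$ of epoch $j<J$, and put $q=q(u/\ell_j)$. By independence of the targets, a target at its post is late with conditional probability $q$ given the joint state. Its gain is therefore at most $m^{-j}q$.

The decoy location has gain $m^{-j-1}Z$, where $Z$ counts the early members of the group. Indeed, these targets have never been in range, and no later step has been processed. The variable $Z$ has mean at least $m(q+\gamma)$ and variance $O(m)$. By Chebyshev's inequality, LGM takes the decoy except with probability $O(1/m)$. The late targets of generation $j<J$ thus contribute $O(1/m)$ in total, and
$$0<z(G)\le(J-1)g+1+o(1).$$

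**The optimum.** Scan the gathering location at every gathering step. At a regular step, scan an undetected target at its post if there is one.

Let $a(u)$ count the late targets of generation $j$ that arrive by regular step $u$. If $u$ is the last idle regular step, or $u=0$ if there is none, then exactly $a(u)+\ell_j-u$ late targets are detected. For every fixed $u$ we have $\mathbb Ea(u)\ge u-1$. The Glivenko–Cantelli theorem gives $\mathbb E\max_u|a(u)-\mathbb Ea(u)|=o(m^j)$. So each generation yields $1-o(1)$, and $\mathrm{OPT}\ge J-o(1)$.

Taking $g$ close to $1/\alpha$, then $J$ large, and then $m$ large proves the first claim.

**Other sweeps.** Let $h$ be the horizon of this instance. If a sweep has an increasing subsequence of length $h$, place the instance on those steps. At the other steps, keep each target at an out-of-range copy of its latest location, or of its initial location before the instance begins. Neither OPT nor the analysis of LGM changes.

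A permutation with no such subsequence is a union of fewer than $h$ decreasing subsequences. It is determined by the assignment of its positions and its values to these subsequences. There are thus at most $h^{2T}=o(T!)$ such permutations. □

The construction also shows that (5) is sharp at every quality level. Take $J=1$ and any $g\in(0,1)$, and let $G$ scan only at the gathering step. Then $z(G)=g$, $\Lambda(G)\le\varphi+o(1)$ and $\mathrm{OPT}=1-o(1)$. Since $g+\varphi+g\ln(1/g)=1$, both sides of (5) tend to 1.

## 5 Conclusion

A memoryless eMMDP policy can always earn half of the optimal reward. Guaranteeing any larger fixed fraction requires memory linear in the number of targets. LGM attains one half when it uses exact expected rewards and sweeps backward in time. Its order, which has no effect on the classical guarantee, moves the guarantee against the history-dependent optimum between 2 and $\alpha\approx3.146$.

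Two questions remain open. The instances of Theorem 5 are chosen after the sweep, so they do not determine the ratio of a random sweep on a fixed instance. Also, the proof of Theorem 3 treats one goal at a time, and we do not know whether (5) holds for all monotone submodular rewards.
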